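# The Price of Both Worlds: Hardness of Set Cover in Terms of Frequency and Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Set Cover can be approximated within $k$ if each element lies in at most $k$ sets, and within $\ln\Delta+1$ if each set has at most $\Delta$ elements. Saket and Sviridenko combined the two bounds into a ratio of at most $\Phi+1$, where $\Phi=k(1-\Delta^{-1/k})$. For $k=\Theta(\log\Delta)$, the best known hardness factor was $\Omega(\log\Delta/(\log\log\Delta)^2)$.

Assume NP $\not\subseteq$ BPP, and let $k$ and $\Delta$ be sufficiently large. They may be constants or may grow with the input. We prove that the best polynomial-time ratio is $\Theta(\min\{k,\ln\Delta\})$. We also determine its leading term when $k=o(\log\Delta)$, where it is $k$, and when $k=\omega(\log\Delta)$, where it is $\ln\Delta$. Assuming in addition the Unique Games Conjecture, the leading term is $\Phi$ in the whole range.

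The main tool is a polynomial-size reduction to hypergraphs with edges of size at most $k$, for $k$ up to logarithmic. In the positive case, a $(1+\epsilon)/k$ fraction of the vertices covers every edge. In the negative case, any $\epsilon$ fraction of the vertices contains a random edge with probability $e^{-O_\epsilon(k)}$.

**Keywords:** Set Cover, Hypergraph Vertex Cover, Hardness of Approximation, Local Ratio, Greedy Algorithm, Relative Entropy.

## 1 Introduction

Set Cover has two classical approximation guarantees. Weight reductions give the ratio $k$, the largest number of sets that contain one element [6]. The greedy rule gives the ratio $\ln\Delta+1$, where $\Delta$ is the largest size of a set [7]. Bar-Yehuda [5, Section 5.2] compares the two and looks for an algorithm with the advantages of both.

We ask how much any efficient algorithm can gain from having both bounds at once. Each guarantee is known to be essentially optimal when the other parameter is very large. This leaves room for a large gain when $k$ and $\ln\Delta$ are polynomially related. For example, it was not known whether instances with $N$ elements, each in at most $\log N$ sets, admit a ratio of $o(\log N)$.

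We show that they do not, unless NP $\subseteq$ BPP. Under the same assumption, and for large $k$ and $\Delta$, the weight-reduction algorithm is asymptotically optimal for all $k=o(\log\Delta)$, and the greedy algorithm is asymptotically optimal for all $k=\omega(\log\Delta)$. In the remaining window, the Unique Games Conjecture gives the leading constant as well.

### 1.1 Earlier Bounds

Feige [12] proved that the ratio $\ln N$ is asymptotically optimal, under a quasi-polynomial assumption. Moshkovitz [18] and Dinur and Steurer [11] obtained NP-hardness, and Trevisan [25] treated constant $\Delta$. In these reductions the frequency is at least the number of labels of a two-prover game, which is much larger than $\ln\Delta$.

Dinur, Guruswami, Khot and Regev [9] proved NP-hardness within $k-1-\epsilon$ for constant $k\ge3$. For growing $k$ they obtained a factor of about $k/2$. That result uses a quasi-polynomial assumption, and it applies for $k\le(\log N)^{1/c}$, where $c$ is a constant. For constant $k$, Khot and Regev [15] obtained $k-\epsilon$ under the Unique Games Conjecture (UGC) [14]; see also [4]. A recent preprint [21] proves NP-hardness within $2-\epsilon$ for $k=2$.

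Saket and Sviridenko [24] studied the two parameters together. They gave an algorithm with ratio $(k-1)(1-\Delta^{-1/(k-1)})+1$. For $k=\Theta(\log\Delta)$ they gave a nearly matching integrality gap. They also proved the hardness factor $\Omega(\log\Delta/(\log\log\Delta)^2)$, improving a bound implicit in [16]. We know of no later improvement in this range.

### 1.2 Definitions and the Main Theorem

We view an instance as a hypergraph, with a vertex for each set and an edge for each element. Edges may be repeated. A *cover* is a set of vertices that meets every edge. The *density* of $C\subseteq V$ is $|C|/|V|$.

Let $k=k(N)$ and $\Delta=\Delta(N)\le N$ be integer functions computable in time polynomial in $N$. Constant functions are allowed. The problem $\mathrm{SC}(k,\Delta)$ asks for a smallest cover in a hypergraph with $N$ edges, edge sizes at most $k(N)$, and vertex degrees at most $\Delta(N)$. Taking $\Delta=N$ removes the degree restriction. Define

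$$\Phi(k,\Delta)=k\,(1-\Delta^{-1/k}).$$

This number lies between $(1-1/e)\min\{k,\ln\Delta\}$ and $\min\{k,\ln\Delta\}$. Conditions on $k$ and $\Delta$ are meant for all large $N$.

**Theorem 1:** *Assume NP $\not\subseteq$ BPP. For every $\epsilon>0$ there is a constant $K$ such that, if $k,\Delta\ge K$, no polynomial-time algorithm approximates $\mathrm{SC}(k,\Delta)$ within*

*(a) $(1-\epsilon)k$, if $k\le(\ln\Delta)/K$;*

*(b) $(1-\epsilon)\ln\Delta$, if $k\ge K\ln\Delta$;*

*(c) $(1-\epsilon)\Phi(k,\Delta)$, for any relation between $k$ and $\Delta$, if the UGC also holds.*

**Corollary 2:** *Assume NP $\not\subseteq$ BPP. There are absolute constants $c_0>0$ and $K_0$ such that, for $k,\Delta\ge K_0$, no polynomial-time algorithm approximates $\mathrm{SC}(k,\Delta)$ within $c_0\min\{k,\ln\Delta\}$.*

**Proof:** Apply part (a) with $\epsilon=1/2$ and with edge size $\min\{k,\lfloor(\ln\Delta)/K\rfloor\}$. □

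### 1.3 Overview

Section 2 recalls the matching algorithm. Section 3 defines cover tests and shows how to multiply them and how to turn them into hypergraphs of bounded degree.

Sections 4 and 5 contain the main construction. A vertex carries one large set and several much smaller sets. In any dense family of vertices, the large sets can cover all but a short list of labels, and the small sets cover that list. This replaces the layered construction of [9]. An entropy argument shows that the whole choice succeeds with probability $e^{-O(k)}$.

Section 6 adapts two known tests of constant size, which give the leading constants in (b) and (c). Section 7 proves Theorem 1.

## 2 The Matching Algorithm

The following is a slightly weaker form of the bound in [24]. We include its proof to show where $\Phi$ comes from.

**Theorem 3 [24]:** *Weighted Set Cover has a randomized polynomial-time algorithm with expected ratio at most $\Phi(k,\Delta)+1$.*

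**Proof:** Let $x$ be an optimal fractional cover for the weights $\omega$. Select each vertex $v$ independently with probability $\min\{1,\Phi x_v\}$. Then select the cheapest vertex of each uncovered edge.

By the inequality of arithmetic and geometric means, an edge is uncovered after the first stage with probability at most $(1-\Phi/k)^k=1/\Delta$. The cheapest vertex of an edge $E$ costs at most $\sum_{v\in E}\omega(v)x_v$. Hence the second stage has expected cost at most $\sum_v\omega(v)x_v$. □

## 3 First Technique: Multiply Tests, Then Sample

Throughout, $\varphi$ is a 3SAT formula of size $n$, and $n$ is large. A *cover test* is a polynomial-time construction that takes $\varphi$ and produces a vertex set $V$ and a polynomial-time sampler of nonempty subsets of $V$, called edges. It has *parameters* $(m,c,\rho,\lambda)$ if:

1. Every edge has at most $m$ vertices.
2. If $\varphi$ is satisfiable, some set of density at most $c$ meets every possible edge.
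3. If $\varphi$ is unsatisfiable, every set of density at most $\rho$ is missed by a random edge with probability at least $e^{-\lambda}$.

The hardness factor will be about $\rho/c$, and $\ln\Delta$ will be about $\lambda$.

**Theorem 4: The Product Theorem.** *Tests with parameters $(m_i,c_i,\rho_i,\lambda_i)$ on $V_i$, for $i=1,2$, give a test on $V_1\times V_2$ with parameters*
$$(m_1m_2,\ c_1c_2,\ \rho_1\rho_2,\ \lambda_1+m_1\lambda_2).$$

**Proof:** We use the classical composition of hypergraphs. Draw an edge $E$ of the first test. For each $x\in E$, independently draw an edge $E_x$ of the second test. Return $\bigcup_{x\in E}\{x\}\times E_x$. The product of two covers meets every such edge.

Let $\varphi$ be unsatisfiable, and let $C$ have density at most $\rho_1\rho_2$. Write $C_x=\{y:(x,y)\in C\}$. The vertices $x$ for which $C_x$ has density above $\rho_2$ form a set of density at most $\rho_1$. The edge $E$ misses this set with probability at least $e^{-\lambda_1}$. Given that, each $E_x$ independently misses $C_x$ with probability at least $e^{-\lambda_2}$. □

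The next step is a standard random sparsification; compare [13].

**Theorem 5: The Sampling Theorem.** *Take a test with parameters $(m,c,\rho,\lambda)$. Let $0<\epsilon<1$ and $\Delta\ge3me^\lambda/(\epsilon\rho)$. In randomized time polynomial in $n$ and $\Delta$, one can construct a hypergraph on $V$ with at most $\Delta|V|$ edges, edge sizes at most $m$, and degrees at most $\Delta$, such that:*

1. *If $\varphi$ is satisfiable, there is a cover of density at most $c$.*
2. *Otherwise, with probability at least $1-e^{-|V|}$, every cover has density above $(1-\epsilon)\rho$.*

**Proof:** Draw $M=\lfloor\epsilon\rho\Delta|V|/m\rfloor\ge2|V|e^\lambda$ independent edges. Let $H$ be the set of vertices of degree above $\Delta$. Then $|H|\le mM/\Delta\le\epsilon\rho|V|$. Delete the edges that meet $H$. The first claim is immediate.

Let $\varphi$ be unsatisfiable. A fixed set of density at most $\rho$ meets all $M$ edges with probability at most $e^{-2|V|}$. By a union bound, with probability at least $1-e^{-|V|}$ no such set does. If $C$ covers the remaining edges, then $C\cup H$ covers all $M$ edges. The second claim follows. □

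## 4 Two Lemmas on Dense Families

Let $\mu_p$ denote the distribution on subsets that includes each element independently with probability $p$.

Fix an integer $q\ge1$ and a number $\eta\le1/(8(q+1))$ whose reciprocal is an integer. Let $s$ be a sufficiently large multiple of $1/\eta$, and define

$$\beta=\frac{\eta}{4(q+1)},\qquad T=\frac{64\ln(1/\beta)}{\eta^2},\qquad h=2\eta s,$$
$$p=\frac{1+\eta}{s},\qquad p_0=\frac{\eta}{s-1},\qquad p'=\frac{\eta}{s}.$$

In this section and in Theorem 8, implicit constants depend only on $q$ and $\eta$.

### 4.1 Covering All but a Short List

Let $\Sigma$ be a set with $2\le|\Sigma|\le e^s$. Given a set $X\subseteq\Sigma$ of *exempt* elements, the following procedure returns sets $A_1,\dots,A_s$ and a set $S$ of *skipped* elements. Every element outside $X\cup S$ belongs to some $A_i$.

> **Algorithm Split$(X)$**
>
> For each $a\in\Sigma$, independently:
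> 1. If $a\notin X$, put $a$ in $S$ with probability $1/|\Sigma|$.
> 2. If $a\in X\cup S$, put $a$ in each $A_i$ independently with probability $p$.
> 3. Otherwise, choose $\iota\in\{1,\dots,s\}$ uniformly. Put $a$ in $A_\iota$, and in each other $A_i$ independently with probability $p_0$.

**Lemma 6:** *Let $\mathcal A\subseteq2^\Sigma$ satisfy $\mu_p(\mathcal A)\ge\beta$. There is a set $J\subseteq\Sigma$ with $|J|\le Ts$ such that:*

1. *For every $a\notin J$, $\ \mu_p(\mathcal A\mid a\in A)\ge\beta/2$.*
2. *For every $X\supseteq J$, with probability at least $e^{-O(s)}$, Split$(X)$ returns $A_1,\dots,A_s\in\mathcal A$ and $|S|\le h$.*

The existence of $s$ members that cover all but a few elements is the intersecting-family phenomenon used in [9]. Here we also need the probability bound, and we need $J$ to be independent of $X$. The proof uses a sequential coupling in the style of Marton [17].

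**Proof:** Write $D(x\|y)$ for the relative entropy between bits with means $x$ and $y$. We use the standard bounds

$$\frac{(x-y)^2}{2\max\{x,y\}}\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)}.\tag{1}$$

*The list.* Let $\nu$ be $\mu_p$ conditioned on $\mathcal A$, and fix an order on $\Sigma$. For $A\sim\nu$, let $P_a(A)$ be the conditional probability that $a\in A$, given the intersection of $A$ with the earlier elements. Put $d_a=\mathrm E_\nu D(P_a\|p)$. By the chain rule,

$$\sum_a d_a=\ln\frac1{\mu_p(\mathcal A)}\le\ln\frac1\beta.\tag{2}$$

Let $J=\{a:d_a>\eta^2/(64s)\}$. Then $|J|\le Ts$.

Put $U_a=\max\{p-P_a,0\}$. By (1) and $p\le2/s$,

$$\mathrm E_\nu U_a^2\le\frac{4d_a}{s},\qquad\text{and hence}\qquad \mathrm E_\nu U_a\le\frac{\eta}{4s}\ \text{ for }a\notin J.\tag{3}$$

For $a\notin J$ this gives $\nu(a\in A)\ge p/2$. The first claim follows by Bayes' rule.

*A steered process.* Fix $X\supseteq J$. We define a second process that builds $A_1,\dots,A_s,S$ one element at a time. On reaching $a$, write $P_i=P_a(A_i)$ and $U_i=U_a(A_i)$. These numbers are determined by earlier choices. There are three cases.

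- (i) If $a\in X$, put $a$ in each $A_i$ independently with probability $P_i$.
- (ii) If $a\notin X$ and $\sum_iU_i>\eta$, do the same, and also put $a$ in $S$.
- (iii) Otherwise, $\sigma=\sum_i(p-U_i)$ is at least $1$. Define
$$w_i=\frac{p-U_i}{\sigma},\qquad r_i=\frac{P_i-w_i}{1-w_i}.$$
Choose $\iota$ with distribution $w$. Put $a$ in $A_\iota$, and in each other $A_i$ independently with probability $r_i$.

In case (iii) we have $w_i\le\min\{p,P_i\}$, so $0\le r_i\le P_i$. In every case, given the entire history, $a$ enters $A_i$ with probability exactly $P_i$. Therefore each $A_i$ has distribution $\nu$, and always belongs to $\mathcal A$.

*Few elements are skipped.* Condition on the history before some step, and let $z_i$ indicate that the current element enters $A_i$. We claim that for all reals $g_i$,

$$\mathrm{Var}\Big(\sum_ig_iz_i\Big)\le2\sum_ig_i^2\,\mathrm{Var}(z_i).\tag{4}$$

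In cases (i) and (ii) the bits are independent. In case (iii), put $t_i=w_i(1-r_i)$. Then $\mathrm{Cov}(z_i,z_l)=-t_it_l$ for $i\ne l$, so the left side of (4) equals

$$\sum_ig_i^2\big(\mathrm{Var}(z_i)+t_i^2\big)-\Big(\sum_ig_it_i\Big)^2.$$

Since $w_i\le1/2$, we have $\mathrm{Var}(z_i)=P_i(1-w_i)(1-r_i)\ge t_i^2$. This proves (4).

Now let $F$ be any real function of a set. The conditional expectation of $F(A_i)$, given the history, depends only on the part of $A_i$ built so far. It is a martingale whose increments have the form $g_i(z_i-P_i)$, with $g_i$ determined by the history. Summing (4) over all steps gives

$$\mathrm{Var}\Big(\sum_iF(A_i)\Big)\le2s\,\mathrm{Var}_\nu(F).$$

Apply this to $F=U_a$, where $a\notin X$ and hence $a\notin J$. By (3), the sum $\sum_iU_i$ has mean at most $\eta/4$ and variance at most $8d_a$. By Chebyshev's inequality, $a$ is skipped with probability at most $15d_a/\eta^2$. By (2),

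$$\mathrm E|S|=O(1).\tag{5}$$

*The price of steering.* We bound the relative entropy of the steered process with respect to Split$(X)$. The indices $\iota$ are regarded as part of the outcome. Consider one step, and write $D_i=D(P_i\|p)$.

Case (i) contributes $\sum_iD_i$. Case (ii) contributes $\ln|\Sigma|+\sum_iD_i$. Case (iii) contributes at most

$$\frac2{|\Sigma|}+s\sum_i\Big(w_i-\frac1s\Big)^2+\sum_iD(r_i\|p_0).\tag{6}$$

Here the first term pays for not skipping. The second is the $\chi^2$ bound on the relative entropy of $w$ with respect to the uniform distribution. It satisfies

$$\begin{aligned}
s\sum_i(w_i-1/s)^2&\le s\sum_i(p-U_i-\sigma/s)^2&&[\sigma\ge1]\\
&\le s\sum_iU_i^2&&[\text{the mean minimizes squared deviation}]\\
&\le4\sum_iD_i&&[\text{by (1)}].
\end{aligned}$$

For the third term of (6), suppose first that $P_i\le8p$. The function $(P-w)/(1-w)$ equals $p_0$ at $(p,1/s)$. Its partial derivatives on $[0,1]\times[0,1/2]$ are at most $2$ and $4$ in absolute value. Thus
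$$|r_i-p_0|\le2|P_i-p|+4|w_i-1/s|.$$
Using both sides of (1), we get
$$D(r_i\|p_0)=O\big(D_i+s(w_i-1/s)^2\big).$$

Suppose instead that $P_i>8p$. Then
$$D_i\ge P_i\big(\ln(P_i/p)-1\big)\ge\tfrac12P_i\ln(P_i/p)\ge P_i.$$
Since $r_i\le P_i$ and $p/p_0\le2/\eta$,
$$D(r_i\|p_0)\le P_i\ln(P_i/p_0)+2p_0=O(D_i).$$

So (6) is at most $2/|\Sigma|+O(\sum_iD_i)$. At the step for $a$, the expectation of $\sum_iD_i$ is $sd_a$. By the chain rule, (2) and (5), the total relative entropy $\mathcal D$ satisfies

$$\mathcal D\le2+\mathrm E|S|\cdot\ln|\Sigma|+O\Big(s\sum_ad_a\Big)=O(s).$$

*Conclusion.* By (5), for large $s$ the event in the second claim has probability at least $1/2$ in the steered process. Let $\pi$ be its probability under Split$(X)$. The data-processing inequality gives $\mathcal D\ge\frac12\ln(1/\pi)-\ln2$. Hence $\pi\ge e^{-O(s)}$. □

### 4.2 Covering the Short List

**Lemma 7:** *Let $\Gamma$ be a finite set, and let $\mathcal B\subseteq2^\Gamma$ satisfy $\mu_{p'}(\mathcal B)\ge\beta$. There is a set $R\subseteq\Gamma$ with $|R|=O(s)$ such that the following holds for every $Z\subseteq\Gamma\setminus R$ with $|Z|\le Ts$. If $B_1,\dots,B_h$ are drawn independently from $\mu_{p'}$, then with probability at least $e^{-O(s)}$ they all belong to $\mathcal B$ and their union contains $Z$.*

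**Proof:** Call an event $E$ *weak* if $\mu_{p'}(\mathcal B\mid E)<\beta/2$. Among independent events of probability $P$, at most $4/(\beta^2P)$ are weak. Indeed, their centered and normalized indicators are orthonormal. Each weak one has squared inner product at least $P\beta^2/4$ with the indicator of $\mathcal B$, and Bessel's inequality applies.

Put $y=\eta s$ and $b=\lceil T/\eta\rceil$. Call an element $z$ weak if the event $z\in B$ is weak. Call a set $Y$ of size $y$ weak if the event $|B\cap Y|\ge b$ is weak. The latter event has probability $P_*=\Omega(1)$, because $yp'=\eta^2$ and $b$ are constants.

Let $R$ consist of the weak elements, together with the union of a maximal family of disjoint weak sets. Then
$$|R|\le\frac4{\beta^2p'}+\frac{4y}{\beta^2P_*}=O(s).$$
The set $Z$ contains no weak element and no weak set.

Draw the sets in turn. Suppose that $i$ elements of $Z$ are still uncovered. Call the next draw *successful* if it belongs to $\mathcal B$ and makes the following progress.

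- If $i\ge y$, it covers at least $b$ new elements. Success has probability at least $\beta P_*/2$.
- If $0<i<y$, it covers at least one new element. By inclusion and exclusion, success has probability at least $\beta p'i/2-(p'i)^2/2$. This is at least $\beta p'i/4$, since $p'i\le\eta^2\le\beta/2$.
- If $i=0$, no progress is required. Success has probability at least $\beta$.

A run of successful draws has at most $y$ draws of the first kind and fewer than $y$ of the second. So $h=2y$ successful draws cover $Z$. Draws of the second kind have distinct values of $i$. Hence all $h$ draws succeed with probability at least

$$\Big(\frac{\beta P_*}2\Big)^h\prod_{i=1}^{y}\frac{\beta p'i}{4}\ \ge\ \Big(\frac{\beta P_*}2\Big)^h\Big(\frac{\beta\eta^2}{4e}\Big)^y=e^{-O(s)}.\qquad\square$$

## 5 A Test with a Linear Exponent

We use the low-error PCP theorem with a constant number of queries [23, 1, 8]; see also the account in [10]. We need only the following range of errors.

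**The Low-Error PCP Theorem:** There are absolute integer constants $q,b_0\ge1$ with the following property. Given $\varphi$ and $1/\log n\le\theta\le1/2$, one can construct in time $n^{b_0}$ a list of constraints, each on $q$ distinct variables, over an alphabet $\Gamma$ with $2\le|\Gamma|\le\theta^{-b_0}$. If $\varphi$ is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a $\theta$ fraction of them.

Use the parameters of Section 4 with this $q$. Put $\theta=s^{-q-1}$, $\Sigma=\Gamma^q$ and $b_1=b_0q(q+1)$. Then $|\Sigma|\le s^{b_1}$. It is important that $b_1$ does not depend on $\eta$.

### 5.1 The Basic Test

Denote the variables of a constraint $u$ by $v_1(u),\dots,v_q(u)$.

A vertex consists of a constraint $u$ and a string of length $|\Sigma|+q|\Gamma|$ over $s/\eta$ symbols. Both $p$ and $p'$ are multiples of $\eta/s$. We can therefore read the string as a *main set* $A\subseteq\Sigma$ and *side sets* $B_1,\dots,B_q\subseteq\Gamma$, in such a way that, for a uniformly random vertex,
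$$u\text{ is uniform},\qquad A\sim\mu_p,\qquad B_j\sim\mu_{p'},$$
all independently.

> **Algorithm Edge**
>
> 1. Choose a constraint $u$ uniformly.
> 2. For each $j\le q$, draw $B_{j,1},\dots,B_{j,h}$ independently from $\mu_{p'}$. Let $W_j$ be their union.
> 3. Let $X$ be the set of tuples $a\in\Sigma$ that violate $u$ or have $a_j\in W_j$ for some $j$.
> 4. Run Split$(X)$. If $|S|>h$, run it again with skipping disabled.
> 5. Return the following vertices, each chosen independently and uniformly subject to its description:
>    - for each $i\le s$, a vertex with constraint $u$ and main set $A_i$;
>    - for each $a\in S$, a vertex with constraint $u$ whose main set contains $a$;
>    - for each $j\le q$ and $l\le h$, a vertex whose constraint has $j$-th variable $v_j(u)$ and whose $j$-th side set is $B_{j,l}$.

**Theorem 8:** *For fixed $\eta$, and every sufficiently large multiple $s$ of $1/\eta$ with $s^{b_1}\le\sqrt{\log n}$, this is a cover test with at most $n^{b_0+1}$ vertices and parameters*
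$$\Big(\big(1+2(q+1)\eta\big)s,\ \ \frac{1+(q+1)\eta}{s},\ \ 1-\eta,\ \ O(s)\Big).$$

**Proof:** The bound on $s$ gives $\theta\ge1/\log n$. It also shows that the number of strings is $\exp(O(\sqrt{\log n}\,\log\log n))\le n$. An edge has at most $s+(q+1)h$ vertices, which is the first parameter.

*The satisfiable case.* Let $\psi$ satisfy every constraint, and write $\psi(u)\in\Sigma$ for its values on the variables of $u$. Take all vertices with $\psi(u)\in A$, or with $\psi(v_j(u))\in B_j$ for some $j$. This set has density at most $p+qp'$, which is the second parameter.

Consider an edge drawn at $u$. If $\psi(u)$ is exempt, then $\psi(v_j(u))\in W_j$ for some $j$, and our set contains a vertex of the third kind. If $\psi(u)$ is skipped, it contains one of the second kind. Otherwise $\psi(u)$ lies in some $A_i$, and it contains one of the first kind.

*The unsatisfiable case.* Let $I$ be a set of density at least $\eta$. We must show that a random edge lies in $I$ with probability $e^{-O(s)}$.

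For a uniformly random vertex, call a constraint $u$ *heavy* if $\Pr[I\mid u]\ge2\beta$. Call a pair $(j,v)$ heavy if $\Pr[I\mid v_j(u)=v]\ge2\beta$. The vertices of $I$ whose constraint, or one of whose $q$ pairs, is not heavy have total density at most $2\beta(q+1)=\eta/2$. So at least an $\eta/2$ fraction of the constraints are heavy and have only heavy pairs.

For heavy $u$ and heavy $(j,v)$, define
$$\mathcal A_u=\{A:\Pr[I\mid u,A]\ge\beta\},$$
$$\mathcal B_{j,v}=\{B:\Pr[I\mid v_j(u)=v,\ B_j=B]\ge\beta\}.$$
These families have measure at least $\beta$. Let $J_u$ and $R_{j,v}$ be the sets given by Lemmas 6 and 7. Let $R_v$ be the union of $R_{j,v}$ over the heavy pairs $(j,v)$. Then $|R_v|=O(s)$.

Assign to each variable $v$ an independent uniform value from $R_v$, or an arbitrary value if $R_v$ is empty. A constraint with a satisfying tuple in $\prod_jR_{v_j(u)}$ is then satisfied with probability $\Omega(s^{-q})$. By the PCP theorem, such constraints form a fraction at most $O(s^q\theta)=O(1/s)\le\eta/4$.

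Thus, with probability at least $\eta/4$, the constraint $u$ chosen in Step 1 is heavy, has only heavy pairs, and has no satisfying tuple in $\prod_jR_{v_j(u)}$. Fix such a $u$.

For each satisfying tuple $a\in J_u$, choose $j$ with $a_j\notin R_{v_j(u)}$, and put $a_j$ in a set $Z_j$. Each $Z_j$ has size at most $Ts$ and avoids $R_{j,v_j(u)}$. Now follow the remaining steps.

- By Lemma 7, with probability $e^{-O(s)}$, Step 2 gives $B_{j,l}\in\mathcal B_{j,v_j(u)}$ and $Z_j\subseteq W_j$ for all $j,l$. In that event $J_u\subseteq X$.
- Given any such outcome, Lemma 6 applies. With probability $e^{-O(s)}$, the first run of Split gives $A_1,\dots,A_s\in\mathcal A_u$ and $|S|\le h$.
- Given these sets, each vertex of the first or third kind lies in $I$ with probability at least $\beta$. A skipped tuple is outside $J_u$, so each vertex of the second kind lies in $I$ with probability at least $\beta^2/2$.

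There are $O(s)$ vertices, and they are chosen independently. The product of all these probabilities is $e^{-O(s)}$. □

### 5.2 Reaching Logarithmic Edge Size

The basic test has polynomial size only while $s$ is a small power of $\log n$. A constant number of products removes this restriction and keeps the exponent linear.

**Theorem 9: The Linear Exponent Theorem.** *For every $0<\epsilon<1$ there are constants $\kappa\ge1$ and $m_0$ such that, for all integers $m_0\le m\le\log^2n$, there is a cover test with parameters*
$$\Big(m,\ \frac{1+\epsilon}{m},\ 1-\epsilon,\ \kappa m\Big).$$
*Its size and running time are bounded by a polynomial in $n$ that does not depend on $m$.*

**Proof:** Let $r=4b_1$. Choose $\eta$ so that
$$r\eta\le\epsilon\qquad\text{and}\qquad(1+2(q+1)\eta)^{2r}\le1+\epsilon/3.$$
Write $(m_1,c_1,1-\eta,\lambda_1)$ for the parameters in Theorem 8. Let $s$ be the largest multiple of $1/\eta$ for which $m_1^r\le m$.

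Then $s^{b_1}\le m^{1/4}\le\sqrt{\log n}$. If $m_0$ is large, then $s$ is large enough for Theorem 8, and $m_1^r\ge m/(1+\epsilon/3)$.

Multiply $r$ copies of the basic test, using Theorem 4. The edges have size at most $m$. The other three parameters are

$$c_1^r=\frac{(m_1c_1)^r}{m_1^r}\le\frac{1+\epsilon}{m},\qquad(1-\eta)^r\ge1-\epsilon,$$
$$\lambda_1(1+m_1+\dots+m_1^{r-1})=O_\epsilon(m).$$

There are at most $n^{r(b_0+1)}$ vertices. □

## 6 Two Tests of Constant Size

Theorem 9 suffices for part (a) of Theorem 1. For parts (b) and (c) we must remove the loss caused by $\kappa$. If we multiply by a second test with exponent $\lambda_2$, the exponent becomes $m(\kappa+\lambda_2)$. The loss is then negligible, provided that $\lambda_2$ is a sufficiently large constant. This section supplies two such tests. Both use known methods.

### 6.1 A Test for the Greedy Range

The next test is a form of Feige's construction [12]. It uses the following consequence of the PCP theorem and parallel repetition [22].

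For every constant $\theta>0$, 3SAT reduces in polynomial time to a biregular bipartite game with constant-size alphabets $\Sigma_L,\Sigma_R$. Each edge $uv$ carries a surjection $\pi_{uv}:\Sigma_L\to\Sigma_R$, and is satisfied if $\pi_{uv}$ maps the label of $u$ to the label of $v$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\theta$ fraction.

**Theorem 10:** *For all constants $0<\epsilon<1$ and $L\ge1$, there are constants $m_F$ and $c>0$ and a cover test with parameters*
$$\big(m_F,\ c,\ Lc,\ (1+\epsilon)^2L+\ln(4/\epsilon)\big).$$

**Proof:** Put $d=\lceil1/\epsilon\rceil+1$ and $\theta=\epsilon/(16d^4L^2)$. The vertices are the pairs $(u,a)$, where $u$ is a left vertex and $a\in\Sigma_L$. Let $c=1/|\Sigma_L|$.

To draw an edge, choose a uniform right vertex $v$, independent uniform neighbors $u_1,\dots,u_d$, and a uniform map $f:\Sigma_R\to\{1,\dots,d\}$. Return
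$$\{(u_i,a):\ i\le d,\ f(\pi_{u_iv}(a))=i\}.$$
This edge has size at most $m_F=d|\Sigma_L|$. A labeling that satisfies the whole game gives a cover of density $c$.

Let $\varphi$ be unsatisfiable, let $C$ have density at most $Lc$, and put $C_u=\{a:(u,a)\in C\}$. By Markov's inequality, with probability at least $\epsilon/2$,
$$\sum_i|C_{u_i}|\le(1+\epsilon)dL.\tag{7}$$

Fix $i\ne l$. The probability that $C_{u_i}$ and $C_{u_l}$ both have size at most $2dL$ and have intersecting projections is at most $(2dL)^2\theta$. To see this, label each left vertex randomly from its list. Label each right vertex by projecting an independently chosen label from the list of a random neighbor. The expected fraction of satisfied edges is at least the probability in question divided by $(2dL)^2$.

Hence, with probability at least $\epsilon/4$, inequality (7) holds and the projected lists are pairwise disjoint. In that event the edge misses $C$ with probability at least
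$$(1-1/d)^{(1+\epsilon)dL}\ge e^{-(1+\epsilon)^2L}.\qquad\square$$

### 6.2 A Test for the Middle Range

We use the following equivalent form of the UGC, due to Khot and Regev [15] and stated in this way in [3].

For every $\gamma>0$, 3SAT reduces in polynomial time to a biregular bipartite game with a constant-size alphabet, in which every $\pi_{uv}$ is a bijection. If $\varphi$ is satisfiable, there are a labeling and a $1-\gamma$ fraction of the left vertices all of whose edges it satisfies. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.

The test below follows the pairwise independence method of [2, 19].

**Theorem 11:** *Assume the UGC. Let $\epsilon>0$ and $\rho^*<1$. For every sufficiently large constant $s$ there is a cover test that, for all $\rho\le\rho^*$, has parameters*
$$\Big(s,\ \frac{1+\epsilon}{s},\ \rho,\ s\ln\frac1{1-\rho}+1\Big).$$

**Proof:** Put $p_1=1/(s-1)$, $\xi=1/s^2$ and $p_2=1-(1-p_1)(1-\xi)$.

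Consider the following distribution on $s$ bits. With probability $p_1^2$, all bits are one. Otherwise, exactly one uniformly chosen bit is one. The bits are pairwise independent, have mean $p_1$, and are never all zero.

A vertex of the test consists of a left vertex $u$ and a string that encodes a set of labels $A\sim\mu_{p_2}$, as in Section 5.1. An edge is drawn as follows.

1. Choose a uniform right vertex $v$ and independent uniform neighbors $u_1,\dots,u_s$.
2. For each label, independently draw $s$ bits as above. This defines sets $Z_1,\dots,Z_s$.
3. Draw independent sets $N_1,\dots,N_s$ from $\mu_\xi$.
4. For each $i$, return a random vertex with left vertex $u_i$ and set $\pi_{u_iv}^{-1}(Z_i\cup N_i)$.

If $\varphi$ is satisfiable, take the vertices whose set contains the label of their left vertex. Add all vertices that belong to the exceptional left vertices. This is a cover of density at most $p_2+\gamma$, which is at most $(1+\epsilon)/s$ for large $s$ and small $\gamma$.

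Let $\varphi$ be unsatisfiable, and let $C$ have density at most $\rho$. Let $f_u(A)$ be the probability that a vertex with data $(u,A)$ is outside $C$. Define
$$f_v(A)=\mathrm E_{u\sim v}\,f_u(\pi_{uv}^{-1}A),\qquad F_v(Z)=\mathrm E_{N\sim\mu_\xi}\,f_v(Z\cup N).$$
The edge misses $C$ with probability $\mathrm E_v\mathrm E\prod_iF_v(Z_i)$.

Expand $f_v$ in the Fourier basis of $\mu_{p_2}$, and $F_v$ in that of $\mu_{p_1}$. Then
$$\hat F_v(S)=\alpha^{|S|}\hat f_v(S),\qquad\text{where }\alpha^2=(1-\xi)p_1/p_2<1.$$
For a label $l$, put $\tau_l(f)=\sum_{S\ni l}\alpha^{|S|}\hat f(S)^2$. For every $[0,1]$-valued $f$ we have $\tau_l(f)\le1$ and $\sum_l\tau_l(f)\le Q$, where $Q=\max_{j\ge1}j\alpha^j$.

Replace the $s$ bits of each label by independent bits of mean $p_1$, one label at a time. At label $l$, write $F_v=G+H$, where $G$ is the average of $F_v$ over coordinate $l$. Both $|G|$ and $|H|$ are at most $1$.

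Expand the product. By pairwise independence, terms with at most two factors $H$ keep their expectation. By Hölder's inequality, every other term has expectation at most $\|H\|_3^3$ in absolute value, both before and after the replacement.

The function $H$ is the image, under the noise operator with parameter $\sqrt\alpha$, of a function with squared norm $\tau_l(f_v)$. By hypercontractivity [20, Chapter 10], there is $0<\zeta\le1$, depending only on $s$, such that
$$\|H\|_3^3\le\|H\|_{2+\zeta}^{2+\zeta}\le\tau_l(f_v)^{1+\zeta/2}.$$
Consequently, if $\tau_l(f_v)\le\tau$ for every $l$, then
$$\mathrm E\prod_iF_v(Z_i)\ge(\mathrm Ef_v)^s-2^{s+1}Q\,\tau^{\zeta/2}.$$

Suppose that a fraction $\delta$ of the right vertices have a label $l$ with $\tau_l(f_v)>\tau$, and give them such a label. By convexity, at least a $\tau/2$ fraction of the neighbors $u$ of such a vertex have $\tau_{\pi_{uv}^{-1}(l)}(f_u)\ge\tau/2$. Each $u$ has at most $2Q/\tau$ labels with value at least $\tau/2$. Labeling $u$ randomly from among them shows that $\delta\tau^2/(4Q)\le\gamma$.

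By Jensen's inequality, the edge misses $C$ with probability at least
$$(1-\rho)^s-2^{s+1}Q\,\tau^{\zeta/2}-4Q\gamma/\tau^2.$$
Choose $\tau$, and then $\gamma$, so that the two error terms sum to at most $(1-\rho^*)^s/2$. The probability is then at least $(1-\rho)^s/2$. □

## 7 A Generic Reduction

**Proof of Theorem 1:** Fix a small $\epsilon>0$. It suffices to obtain the stated factors with $1-O(\epsilon)$ in place of $1-\epsilon$, where the implicit constant is absolute. Take $\kappa$ and $m_0$ from Theorem 9.

*Choosing the test.* Suppose that we are given $k$ and a degree bound $\Delta'$, both larger than a constant depending on $\epsilon$. Suppose also that $\ell=\ln\Delta'$ is $O(\log n)$. We construct a test whose edge size is at most $k$ and is $O_\epsilon(\ell)$, and for which
$$\lambda\le(1-\epsilon/2)\ell\qquad\text{and}\qquad\rho=\Omega_\epsilon(1).$$
These bounds imply the hypothesis of Theorem 5 for large $\Delta'$. In each case below, $m_0\le m\le\log^2n$ for large $n$.

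**Case (a): $k\le\ell/(2\kappa)$.** Use Theorem 9 with $m=k$. Then $\lambda\le\ell/2$ and
$$\rho/c\ge(1-O(\epsilon))\,k.$$

**Case (b): $k\ge m_F\ell$.** Here $m_F$ comes from Theorem 10 with $L=(\kappa+\ln(4/\epsilon))/\epsilon$. Use Theorem 9 with $m=\lfloor(1-5\epsilon)\ell/L\rfloor$, and multiply by the test of Theorem 10. The edge size is at most $m\,m_F\le k$. Moreover,
$$\lambda\le m\big(\kappa+(1+\epsilon)^2L+\ln(4/\epsilon)\big)\le(1+4\epsilon)Lm\le(1-\epsilon)\ell,$$
$$\rho/c\ge\frac{1-\epsilon}{1+\epsilon}\,mL\ge(1-O(\epsilon))\,\ell.$$

**Case (c): neither of the above, and the UGC holds.** Put $x=\ell/k$ and $K_1=\max\{2\kappa,m_F\}$. Then $1/K_1\le x\le K_1$.

Take the test of Theorem 11 with $\rho^*=1-e^{-K_1}$ and a constant $s\ge2K_1(\kappa+1)/\epsilon$. Use it at density $\rho_2=1-e^{-(1-\epsilon)x}$. Use Theorem 9 with $m=\lfloor k/s\rfloor$, and multiply by this test. The edge size is at most $ms\le k$, and
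$$\lambda\le\kappa m+m\big((1-\epsilon)xs+1\big)\le(1-\epsilon)\ell+\frac{(\kappa+1)k}{s}\le(1-\epsilon/2)\ell.$$
By concavity, $\rho_2\ge(1-\epsilon)(1-e^{-x})$. Therefore
$$\rho/c\ge\frac{(1-\epsilon)\rho_2\,ms}{(1+\epsilon)^2}\ge(1-O(\epsilon))\,\Phi(k,\Delta').$$

In all three cases the test has at most $n^B$ vertices, where $B$ depends only on $\epsilon$.

> **Algorithm Reduce$(\varphi)$**
>
> 1. Let $N=n^{\lceil B/\epsilon\rceil}$, $k=k(N)$ and $\Delta'=\lfloor\frac12\min\{\Delta(N),N^{1-\epsilon}\}\rfloor$.
> 2. Construct the test for $k$ and $\Delta'$.
> 3. Apply Theorem 5 to obtain a hypergraph with $M\le n^B\Delta'\le N$ edges. If $M=0$, answer "satisfiable".
> 4. Return $\lfloor N/M\rfloor$ disjoint copies of this hypergraph. In one copy, repeat $N\bmod M$ of the edges once more.

The output has exactly $N$ edges, of size at most $k(N)$. Its degrees are at most $2\Delta'\le\Delta(N)$. Step 4 does not change the minimum density of a cover.

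If $K$ is large, then $(1-2\epsilon)\ln\Delta\le\ell\le\ln\Delta$. For $K\ge2K_1$, the hypotheses of parts (a) and (b) therefore lead to Cases (a) and (b). By concavity, $\Phi(k,\Delta')\ge(1-2\epsilon)\Phi(k,\Delta)$. Under the UGC one of the three cases always applies. Each of them gives $\rho/c\ge(1-O(\epsilon))\Phi(k,\Delta)$, since $\Phi\le\min\{k,\ln\Delta\}$.

Finally, run an algorithm with ratio at most $(1-\epsilon)\rho/c$ on the output. If $\varphi$ is satisfiable, it finds a cover of density at most $(1-\epsilon)\rho$. If $\varphi$ is unsatisfiable, then with high probability no such cover exists. This puts 3SAT in BPP. □

**Remarks:**

- The proof also applies to randomized algorithms whose ratio holds in expectation. Repeating such an algorithm and keeping the smallest cover loses only a factor of $1+\epsilon$, with high probability.
- The UGC is used only for the leading constant when $k=\Theta(\log\Delta)$. Without it, we determine the ratio in that window only up to a constant factor.
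- The reduction is randomized because of Theorem 5. We have not obtained the same bounds from P $\ne$ NP alone.
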